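# Minimax Regret in the Newsvendor Model without Duality

Claude

*Autonomous unpublished manuscript*

A newsvendor who knows only a few features of the demand distribution can choose the order that minimizes her maximum regret. Perakis and Roels (2008) derived this order for nonnegative demand under eight levels of information, using duality for moment problems. We give a short elementary proof of their main theorem, in which the mean and the variance are known. The regret is an area cut out by the distribution function, and one inequality reduces its worst case to the largest probability that demand can place on a single point. For nondegenerate parameters, the area formula also yields their seven other theorems, except in one case. When the mode exceeds the median and the profit margin is below one half, the published formula is incorrect, and we correct it.

*Subject classifications:* inventory: newsvendor model; minimax regret; probability inequalities.

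## 1. Introduction

Orders must often be placed before the demand distribution can be estimated. A buyer may trust a forecast of the mean and the variance and still have no reason to prefer one matching distribution to another. How much profit can she lose by not knowing which one applies, and which order makes this loss smallest?

Perakis and Roels (2008) answered these questions in eight theorems. We regard their Theorem 8, on nonnegative demand with known mean and variance, as the main one, and we prove it here from first principles. We also treat the other seven and keep their theorem numbers.

Distribution-free ordering goes back to Scarf (1958), who maximized the worst-case profit given the mean and the variance. Gallego and Moon (1993) shortened his proof with the Cauchy–Schwarz inequality. Our aim is a similar simplification for the regret criterion of Savage (1951).

Morris (1959) minimized the maximum regret when the range of demand is known. Yue et al. (2006) did so for a known mean and variance, without requiring demand to be nonnegative, and Zhu et al. (2006) studied a ratio version of the criterion. The analysis of Yue et al. rests on two-point distributions and is the closest in spirit to ours, which summarizes a distribution by one probability and one conditional mean.

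Perakis and Roels incorporated nonnegativity and shape through moment problems (Popescu 2005). They fix the order $y$ and a benchmark order $z$, and maximize the expectation of $\min\{D,z\}-\min\{D,y\}$, a function of demand $D$ that has two kinks and is neither convex nor concave. They solve this problem in closed form through its semi-infinite dual, and then optimize over $z$. (This description follows §3 of their article; we have not consulted its electronic companion.) We eliminate $z$ first, so that this moment problem never arises.

Our ingredients are classical. The integral form of the regret is common in data-driven inventory theory (see Chen and Ma 2024). The variance bound that we use is the conditional-mean version of Cantelli's inequality (see Mallows and Richter 1969), and Aoki (n.d.) used the ordinary version to bound the optimal order. Balancing the regrets of underordering and overordering is the idea of Proposition 1(b) in Perakis and Roels. We prove each of these facts where it is needed.

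The paper makes three contributions:

(1) Under a condition on conditional means, we express the maximum regret through the largest possible atom of the demand distribution.

(2) We deduce the mean–variance theorem in full, including its exact ranges of maximization and the uniqueness of the solution. Nonnegativity enters the upper bound only through Markov's inequality.

(3) We obtain the other seven results by elementary arguments and correct one case of Theorem 6.

Section 2 sets up the model, §3 presents the method, §4 states the order quantities, and §5 concludes. The proof of the main theorem consists of formula (1) and Appendix A. The remaining proofs are in Appendix B.

## 2. Ordering Under Partial Information

### 2.1. The Newsvendor Model

Demand $D\ge0$ has distribution function $F$, and $\bar F=1-F$. Costs are normalized so that an unsold unit costs $\beta\in(0,1)$ and a unit of unmet demand costs $\gamma=1-\beta$, the profit margin. Up to a term that does not depend on the order $y\ge0$, the expected profit is
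$$\Pi_F(y)=E_F[\min\{D,y\}]-\beta y=\int_0^y(\bar F(t)-\beta)\,dt .$$

### 2.2. The Minimax Regret Criterion

Given a class $\mathcal D$ of distributions on $[0,\infty)$, the maximum regret of $y$ is
$$\rho(y)=\sup_{F\in\mathcal D}\,\sup_{z\ge0}\,\{\Pi_F(z)-\Pi_F(y)\}.$$
We write $y^*$ for a minimizer of $\rho$ and $\rho^*$ for the minimum.

The integrand $\bar F-\beta=\gamma-F$ is nonincreasing. The suprema over $z\ge y$ and over $z\le y$ are therefore the areas
$$U_F(y)=\int_y^\infty(\bar F(t)-\beta)^+dt,\qquad V_F(y)=\int_0^y(F(t)-\gamma)^+dt. \tag{1}$$
Let $U=\sup_{F\in\mathcal D}U_F$ and $V=\sup_{F\in\mathcal D}V_F$. These are the maximum regrets of underordering and of overordering, and $\rho=\max\{U,V\}$.

## 3. Methodology

For $x\ge0$, define the largest atom at $x$ by
$$a(x)=\sup_{F\in\mathcal D}P_F(D=x).$$
An atom at $x$ places a rectangle of width $|x-y|$ inside one of the areas in (1). The first proposition says when such rectangles account for the whole worst case.

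**Proposition 1.** *Suppose that every $F\in\mathcal D$ has a finite mean and that every event $S$ of positive probability satisfies*
$$P_F(S)\le a\big(E_F[D\mid S]\big). \tag{2}$$
*Then, for all $y\ge0$,*
$$U(y)=\sup_{x\ge y}\,(a(x)-\beta)(x-y),\qquad V(y)=\sup_{0\le x\le y}(a(x)-\gamma)(y-x). \tag{3}$$

Once $U$ and $V$ are known, the best order is found where they cross.

**Proposition 2.** *Suppose that $U(\bar y)=0$ for some $\bar y$. Then the equation $U(y)=V(y)$ has a solution, and every solution minimizes $\rho$. If $\rho^*>0$, both the solution and the minimizer are unique.*

These two propositions suffice for the main theorem. A third handles classes with a known median $m$, meaning that $P(D<m)\le1/2\le P(D\le m)$. Such a distribution is the equal mixture of its *lower half* $F_-=\min\{2F,1\}$, supported on $[0,m]$, and its *upper half* $F_+=(2F-1)^+$, supported on $[m,\infty)$.

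**Proposition 3.** *Suppose that every $F\in\mathcal D$ has median $m$.*

(a) *If $\beta>1/2$, then on $[0,m]$ the functions $U$ and $V$ equal one half of those of the class of lower halves, with $\beta$ replaced by $2\beta-1$.*

(b) *If $\beta<1/2$, then on $[m,\infty)$ they equal one half of those of the class of upper halves, with $\beta$ replaced by $2\beta$.*

(c) *If $\beta=1/2$, then $\rho(m)=0$.*

## 4. Minimax Regret Order Quantities

Demand is nonnegative throughout. In each theorem, $y^*$ is the only minimizer whenever $0<\rho^*<\infty$. When a median is known, Proposition 3(c) settles the case $\beta=1/2$.

**Range.** The simplest information is an interval that contains demand. The worst cases are the point masses at its ends.

**Theorem 1 (Morris 1959).** *If demand lies in $[A,B]$, with $0\le A\le B<\infty$, then $y^*=\beta A+\gamma B$ and $\rho^*=\beta\gamma(B-A)$.*

**Mean.** We allow an upper bound on demand, as did Roels (2006) and Zhu et al. (2006), because the next case requires it. The theorem of Perakis and Roels corresponds to $B=\infty$.

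**Theorem 2.** *If demand is at most $B\le\infty$ and has mean at most $\mu$, where $\mu$ is finite and $0<\mu\le B$, then*
$$y^*=g(\mu,B,\beta):=\begin{cases}(1-\beta)\mu&\text{if }\beta\ge1/2,\\ \mu/(4\beta)&\text{if }\mu/(2B)\le\beta\le1/2,\\ B(1-\beta B/\mu)&\text{if }\beta\le\mu/(2B),\end{cases} \tag{4}$$
*and $\rho^*=\beta y^*$. If $B=\infty$, requiring the mean to equal $\mu$ changes neither $U$ nor $V$.*

**Mean and Median.** Each half of the distribution now falls under Theorem 2.

**Theorem 3.** *Let demand have mean $\mu$ and median $m$, with $0<m<2\mu$. If $\beta>1/2$, then*
$$y^*=g(\min\{m,2\mu-m\},\,m,\,2\beta-1),\qquad \rho^*=(\beta-\tfrac12)y^*.$$
*If $\beta<1/2$, then*
$$y^*=m+g(2\mu-m,\,\infty,\,2\beta),\qquad \rho^*=\beta(y^*-m).$$

Substituting (4) gives the six cases listed by Perakis and Roels.

**Mean and Symmetry.** Here each half falls under Theorem 1.

**Theorem 4.** *If demand is symmetric about $\mu>0$, then $y^*=2\gamma\mu$ and $\rho^*=\mu\,|1-2\beta|\min\{\beta,\gamma\}$.*

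**Unimodality, Mode, and Range.** We call $F$ unimodal with mode $M$ if it is convex on $(-\infty,M)$ and concave on $[M,\infty)$. An atom at $M$ is allowed.

**Theorem 5.** *Let demand be unimodal with mode $M$ and lie in $[A,B]$, with $0\le A<B<\infty$. Put $u=M-A$ and $v=B-M$. If $\beta^2u\ge\gamma^2v$, then*
$$y^*=A+\sqrt{\gamma u\,((1+\beta)u+\gamma v)},\qquad \rho^*=\gamma(M-y^*)+\gamma^2v/2 .$$
*If $\beta^2u\le\gamma^2v$, then*
$$y^*=B-\sqrt{\beta v\,((1+\gamma)v+\beta u)},\qquad \rho^*=\beta(y^*-M)+\beta^2u/2 .$$

As Perakis and Roels observed, the worst cases are uniform on $[A,M]$ and on $[M,B]$.

**Unimodality, Mode, and Median.** The answer depends on whether the mode exceeds the median.

**Theorem 6.** *Let demand be unimodal with mode $M$ and median $m>0$, where $0\le M\le2m$.*

(a) *Suppose that $M\le m$. If $\beta<1/2$, then $\rho\equiv\infty$. If $\beta>1/2$, then $y^*$ and $2\rho^*$ are the order and the regret in Theorem 5, with $[A,B]=[0,m]$ and with $(\beta,\gamma)$ replaced by $(2\beta-1,2\gamma)$.*

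(b) *Suppose that $M>m$, and put $r=\sqrt{M/m-1}$ and $\delta=1-2\beta$. If $\delta>r^2$, then $\rho\equiv\infty$. Otherwise,*
$$y^*=\begin{cases}m(1+\delta r)&\text{if }-r\le\delta\le r^2,\\ m\sqrt{(1-\delta^2)(1-r^2)}&\text{if }\delta\le-r,\end{cases}\qquad \rho^*=\frac{(y^*-2\gamma m)^2}{4m}.$$

This agrees with the published statement except when $M>m$ and $\beta>1/2$. For that case, Perakis and Roels give $y^*=2m\sqrt{\beta\gamma}$ and a positive regret that does not depend on $M$. To see that this cannot hold, take $M=2m$. Convexity then forces demand to be uniform on $[0,2m]$, so the order $2\gamma m$ has zero regret.

**Mean, Unimodality, and Symmetry.** Each half falls under Theorem 5.

**Theorem 7.** *If demand is symmetric and unimodal about $\mu>0$, then $y^*=2\mu\sqrt{\beta\gamma}$ for $\beta\ge1/2$, and $y^*=2\mu(1-\sqrt{\beta\gamma})$ for $\beta\le1/2$. In both cases, $\rho^*=\mu(1-2\sqrt{\beta\gamma})\min\{\beta,\gamma\}$.*

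**Mean and Variance.** We come to the main theorem. Demand with zero variance is deterministic, so we take $\mu,\sigma>0$. Write
$$c(x)=\frac{\sigma^2}{\sigma^2+(x-\mu)^2},\qquad b=\frac{\sigma^2+\mu^2}{\mu},\qquad s=\sqrt{\sigma^2+(y-\mu)^2}.$$
A maximum over an empty interval is $-\infty$.

**Theorem 8 (Perakis and Roels 2008).** *Let demand be nonnegative with mean $\mu>0$ and variance $\sigma^2>0$. For every $y\ge0$,*
$$U(y)=\max\Big\{\max_{\max\{\mu,y\}\le x\le b}\Big(\frac\mu x-\beta\Big)(x-y),\ \max_{\max\{y,b\}\le x\le y+s}(c(x)-\beta)(x-y)\Big\}, \tag{5}$$
$$V(y)=\max_{\max\{0,y-s\}\le x\le\min\{\mu,y\}}(1-c(x)-\beta)(x-y). \tag{6}$$
*The minimax regret order quantity is the unique $y$ at which (5) equals (6), and $\rho^*$ is their common value.*

Each term is a rectangle from (3). The largest atom is given by Markov's bound $\mu/x$ on $[\mu,b]$ and by Cantelli's bound $c(x)$ elsewhere. The worst cases have two points, apart from a vanishing mass that supplies the missing variance in the Markov range.

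## 5. Conclusions

Maximizing over the benchmark order first turns the regret into an area. When the mean and the variance are known, that area is bounded in terms of one probability and one conditional mean, and two classical inequalities complete the computation. Proposition 1 applies to any class that satisfies (2), so other descriptions of dispersion can be treated in the same way once this condition is checked and the largest atoms are found.

## Appendix A. Proof of the Main Theorem

**Proof of Proposition 1.** For $x\ge y$, we have $\bar F\ge P_F(D=x)$ on $[y,x)$, so $U_F(y)\ge(P_F(D=x)-\beta)(x-y)$. Taking suprema gives "$\ge$" in the first formula of (3).

Conversely, fix $F$ and let $p=\bar F(y)$. If $p\le\beta$, then $U_F(y)=0$, which is the term $x=y$ in (3). Otherwise, let $x=E_F[D\mid D>y]$. For $t\ge y$ we have $\bar F(t)\le p$, and hence $(\bar F(t)-\beta)^+\le(1-\beta/p)\bar F(t)$. Since $\int_y^\infty\bar F=E_F(D-y)^+=p(x-y)$, integration and (2) give
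$$U_F(y)\le(p-\beta)(x-y)\le(a(x)-\beta)(x-y).$$

The argument for $V$ is symmetric. For $x\le y$, we have $F\ge P_F(D=x)$ on $[x,y]$, which gives "$\ge$". Conversely, $V_F(y)=0$ unless $p=F(y)>\gamma$. In that case, with $x=E_F[D\mid D\le y]$,
$$V_F(y)\le\Big(1-\frac\gamma p\Big)\int_0^yF=(p-\gamma)(y-x)\le(a(x)-\gamma)(y-x).\qquad\square$$

**Proof of Proposition 2.** By (1), $U$ is nonincreasing, $V$ is nondecreasing, and both are nonnegative, convex, and 1-Lipschitz. Because $V(0)=0=U(\bar y)$, they are equal somewhere. If $y^*$ is any such point, then
$$U(y)\ge\rho(y^*)\ge V(y)\ \text{ for }y<y^*,\qquad V(y)\ge\rho(y^*)\ge U(y)\ \text{ for }y>y^*.$$
Thus $y^*$ minimizes $\rho$. If $\rho(y^*)>0$, convexity and $U(\bar y)=V(0)=0$ make the first inequality in each chain strict. No other $y$ is then a solution or a minimizer. $\square$

**Proof of Theorem 8.** *Step 1: The largest atom.* We claim that (2) holds and that
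$$a(x)=\mu/x\ \text{ for }x\in[\mu,b],\qquad a(x)=c(x)\ \text{ for all other }x\ge0. \tag{7}$$
The two expressions agree at $\mu$ and at $b$.

Let an event $S$ have probability $p>0$, and let $x=E[D\mid S]$. Nonnegativity gives $px\le\mu$. The Cauchy–Schwarz inequality gives
$$p^2(x-\mu)^2=\operatorname{Cov}(D,\mathbf 1_S)^2\le\sigma^2p(1-p),$$
that is, $p\le c(x)$. So $p$ is at most the value claimed in (7). This applies in particular to $S=\{D=x\}$, and it remains only to exhibit atoms that approach the claimed values.

If $x\notin[\mu,b]$, put mass $c(x)$ at $x$ and the rest at $\mu-\sigma^2/(x-\mu)\ge0$. This distribution has mean $\mu$ and variance $\sigma^2$.

For $x\ge\mu$, let $Q_x$ put mass $\mu/x$ at $x$ and the rest at $0$. It has mean $\mu$ and second moment $\mu x$. If $x\in[\mu,b]$, the mixture $(1-\epsilon)Q_x+\epsilon Q_{x+(b-x)/\epsilon}$ therefore has mean $\mu$ and second moment $\mu b=\mu^2+\sigma^2$. Its atom at $x$ is at least $(1-\epsilon)\mu/x$. Letting $\epsilon\downarrow0$ proves the claim, so (3) holds.

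*Step 2: The ranges of $x$.* Since $a\le1=a(\mu)$, the term in (3) at any $x$ between $y$ and $\mu$ is at most the term at $\mu$. We may thus require $x\ge\max\{\mu,y\}$ for $U$ and $x\le\min\{\mu,y\}$ for $V$. Next,
$$\frac{d}{dx}\big[c(x)(x-y)\big]=\frac{c(x)^2}{\sigma^2}\big(s^2-(x-y)^2\big).$$
Hence $(c(x)-\beta)(x-y)$ decreases for $x\ge y+s$, and $(c(x)-\gamma)(y-x)$ increases for $x\le y-s$. We may therefore discard $x>\max\{b,y+s\}$ for $U$. Because $y-s\le\min\{\mu,y\}$, we may also discard $x<y-s$ for $V$. What remains of (3) is (5) and (6).

*Step 3: The crossing.* Since $xa(x)\le\mu$, (3) gives $U(\mu/\beta)=0$. Since $a(x)\to1$ as $x\to\mu$, it also gives $\rho(y)>0$ for every $y$. Proposition 2 completes the proof. $\square$

## Appendix B. Proofs of the Other Results

Whenever the regret is finite, we exhibit a solution of $U=V$ and apply Proposition 2. Its hypothesis holds with $\bar y$ equal to $B$, $\mu/\beta$, or $\max\{m,M\}$, as appropriate.

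**Proof of Proposition 3.** If $\beta>1/2$, then $(\gamma-F)^+=\frac12(2\gamma-F_-)^+$ everywhere, and $(F-\gamma)^+=\frac12(F_--2\gamma)^+$ on $[0,m)$. If $\beta<1/2$, then $(\beta-\bar F)^+=\frac12(2\beta-\bar F_+)^+$ everywhere, and $(\bar F-\beta)^+=\frac12(\bar F_+-2\beta)^+$ on $[m,\infty)$. Substituting in (1) gives (a) and (b). If $\beta=1/2$, both integrals in (1) vanish at $y=m$. $\square$

**Proof of Theorem 1.** For $y\in[A,B]$, (1) gives $U_F(y)\le\gamma(B-y)$ and $V_F(y)\le\beta(y-A)$. The point masses at $B$ and $A$ attain these bounds, and equating them gives the result. $\square$

**Proof of Theorem 2.** An event with probability $p$ and conditional mean $x$ satisfies $x\le B$ and $px\le\mu$. Distributions on $\{0,x\}$ then show that $a(x)=\min\{1,\mu/x\}$ for $x\le B$, so (2) holds. Beyond $B$, $a=0$. If $B=\infty$ and the mean must equal $\mu$, then $a$ is unchanged: for $x<\mu$, put mass $1-\epsilon$ at $x$ and mass $\epsilon$ at $x+(\mu-x)/\epsilon$.

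By (3), $V(y)=\beta y$. For $x\le B$, the inequality $(a(x)-\beta)(x-y)\le\beta y$ is equivalent to $y\ge x(1-\beta/a(x))$, which is automatic when $x<y$. Thus $U(y)\le V(y)$ exactly when
$$y\ge\max_{0\le x\le B}x\Big(1-\frac{\beta}{a(x)}\Big)=\max_{\mu\le x\le B}x\Big(1-\frac{\beta x}\mu\Big)=g(\mu,B,\beta).$$
This threshold is positive, so $U=V$ there by continuity. $\square$

**Proof of Theorem 3.** The means of the two halves add up to $2\mu$. The lower halves are thus exactly the distributions on $[0,m]$ with mean $\nu\le\min\{m,2\mu-m\}$, since any such distribution is completed by a point mass at $2\mu-\nu\ge m$.

The upper halves, shifted left by $m$, are nonnegative with mean at most $2\mu-m$. They include every nonnegative distribution with exactly that mean, since the lower half may be a point mass at $0$. Apply Proposition 3 and Theorem 2. $\square$

**Proof of Theorem 4.** The lower halves are all distributions on $[0,\mu]$, and the upper halves are all distributions on $[\mu,2\mu]$. Apply Proposition 3 and Theorem 1. $\square$

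For the unimodal cases, let $G=\mathrm{Unif}[k,k+w]$, understood as a point mass if $w=0$, and let $q=k+\gamma w$ be its $\gamma$-quantile. By (1),
$$U_G(y)=\gamma(k-y)+\gamma^2w/2\qquad(y\le k), \tag{8}$$
$$U_G(y)=\frac{((q-y)^+)^2}{2w},\quad V_G(y)=\frac{((y-q)^+)^2}{2w}\qquad(k\le y\le k+w,\ w>0). \tag{9}$$

**Proof of Theorem 5.** Let $G=\mathrm{Unif}[A,M]$ and $H=\mathrm{Unif}[M,B]$, both of which belong to $\mathcal D$. Convexity and concavity give $H\le F\le G$ for all $F\in\mathcal D$, so $U=U_H$ and $V=V_G$ by (1).

Suppose that $\beta^2u\ge\gamma^2v$, which implies $u>0$. On $[A+\gamma u,M]$,
$$U(y)=\gamma(M-y)+\frac{\gamma^2v}2,\qquad V(y)=\frac{(y-A-\gamma u)^2}{2u}.$$
We have $V=0$ at the left end and $V\ge U$ at the right end, so the two cross in this interval. The equation $U=V$ simplifies to $(y-A)^2=\gamma u((1+\beta)u+\gamma v)$. The other case follows from the reflection $D\mapsto A+B-D$, which exchanges $U$ with $V$, $\beta$ with $\gamma$, and $u$ with $v$. $\square$

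**Proof of Theorem 6.** (a) For $K>2m-M$, the class contains
$$F_K=(1-\lambda)\,\mathrm{Unif}[0,M]+\lambda\,\mathrm{Unif}[M,K],\qquad \lambda=\frac{K-M}{2(K-m)}.$$
As $K\to\infty$, $\bar F_K(t)\to1/2$ for every $t\ge M$. Hence $U\equiv\infty$ if $\beta<1/2$.

Let $\beta>1/2$. Every lower half is unimodal on $[0,m]$ with mode $M$. The lower half of $\mathrm{Unif}[M,2m-M]$ is $\mathrm{Unif}[M,m]$, and that of $F_K$ converges uniformly to $\mathrm{Unif}[0,M]$. These are the two extremes in the proof of Theorem 5, so the lower halves have the same $U$ and $V$ as the class treated there. Apply Proposition 3.

(b) Let $G=\mathrm{Unif}[0,2m]$ and $H=\mathrm{Unif}[2m-M,M]$. Both belong to $\mathcal D$, and their $\gamma$-quantiles are $m(1+\delta)$ and $m(1+\delta r^2)$. If $\delta>r^2$, follow $G$ up to $M$ and spread the remaining mass $(1-r^2)/2>\beta$ uniformly over $[M,K]$. Letting $K\to\infty$ gives $U\equiv\infty$.

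Now let $\delta\le r^2$. Every $F\in\mathcal D$ is convex below $M$, with $F(0)=0$, $F(m)=1/2$, and $F\le1$. Therefore
$$H\le F\le G\ \text{ on }[0,m],\qquad G\le F\le H\ \text{ on }[m,M].$$
If $\delta\le0$, then $F(m)\ge\gamma$, so $U=U_H$ and $V=V_G$ on $[0,m]$. If $0\le\delta\le r^2$, then $F(M)\ge G(M)\ge\gamma$, so $U=U_G$ and $V=V_H$ on $[m,M]$.

When $-r\le\delta\le r^2$, the point $y=m(1+\delta r)$ lies in both supports and between the two quantiles. By (9), $U(y)=V(y)=m\delta^2(1-r)^2/4$.

When $\delta\le-r$, the point $y=m\sqrt{(1-\delta^2)(1-r^2)}$ lies between $m(1+\delta)$ and $m(1-r^2)=2m-M$. By (8) and (9),
$$V(y)-U(y)=\frac{y^2}{4m}-\beta\gamma m(1-r^2)=0.$$
In both cases, $\rho^*$ is the regret under $G$, which is $(y-2\gamma m)^2/(4m)$. $\square$

**Proof of Theorem 7.** The lower and upper halves are all the unimodal distributions with mode $\mu$ on $[0,\mu]$ and on $[\mu,2\mu]$, respectively. Apply Proposition 3 and Theorem 5, with $(u,v)=(\mu,0)$ for $\beta>1/2$ and $(u,v)=(0,\mu)$ for $\beta<1/2$. $\square$

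## References

Aoki. n.d. Article in Japanese on the range of the optimal newsvendor order. *Hannan Ronshu* **59**(2).

Chen, Z., W. Ma. 2024. Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505.

Gallego, G., I. Moon. 1993. The distribution free newsboy problem: Review and extensions. *J. Oper. Res. Soc.* **44**(8) 825–834.

Mallows, C. L., D. Richter. 1969. Inequalities of Chebyshev type involving conditional expectations. *Ann. Math. Statist.* **40**(6) 1922–1932.

Morris, W. T. 1959. Inventorying for unknown demand. *J. Indust. Engrg.* **10**(4) 299–302.

Perakis, G., G. Roels. 2008. Regret in the newsvendor model with partial information. *Oper. Res.* **56**(1) 188–203.

Popescu, I. 2005. A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. *Math. Oper. Res.* **30**(3) 632–657.

Roels, G. 2006. Information and decentralization in inventory, supply chain, and transportation systems. Ph.D. thesis, Massachusetts Institute of Technology, Cambridge, MA.

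Savage, L. J. 1951. The theory of statistical decision. *J. Amer. Statist. Assoc.* **46**(253) 55–67.

Scarf, H. E. 1958. A min-max solution of an inventory problem. K. J. Arrow, S. Karlin, H. E. Scarf, eds. *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, Stanford, CA, 201–209.

Yue, J., B. Chen, M.-C. Wang. 2006. Expected value of distribution information for the newsvendor problem. *Oper. Res.* **54**(6) 1128–1136.

Zhu, Z., J. Zhang, Y. Ye. 2006. Newsvendor optimization with limited distribution information. Working paper, Stanford University, Stanford, CA.
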